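\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{Log-Concavity of the Final-Snapshot Likelihood:\\
Efficient Inference and Design for Epidemics on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An \textit{SIR} epidemic with constant infectious periods and symmetric
contact rates is observed only through the set of sites that it finally
infects. We prove that, on every finite graph, the likelihood of this
set is jointly log-concave in all the contact rates. As a result, an
arbitrary network can be fitted in polynomial time without infection
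times, and its outbreak distribution can be learned from a number of
snapshots nearly linear in the number of unknown rates. Without symmetry
the fitting problem is NP-hard. When degrees and rates are bounded, we
show that a snapshot keeps a fixed fraction of the complete-data Fisher
information, and that an unknown graph on $n$ sites is recovered exactly
once each site has been infected $O(\log n)$ times on average. We also
determine the expected utility of every lattice design up to an additive
constant. Sparsifying a $d$-dimensional lattice can multiply the
information on the bond probability $p$ by a factor of order
$(1-p)^{1-2d}$ as $p\to1$, and by no more.
\end{abstract}

\maketitle

\section{Introduction}

An epidemic is often recorded only after it has ended. In experiments on
soil-borne pathogens, or in household surveys, one may learn which hosts
were infected, but neither when nor by whom. If infectious periods are
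constant and contacts are symmetric, such a snapshot is the vertex set
of a bond percolation cluster~\cite{KZ}. The same model is known in the
study of social networks as the undirected independent cascade.

The likelihood of a snapshot is a sum over all the exponentially many
ways in which the infection could have travelled. Final-outcome data are
therefore usually analysed by Markov chain Monte Carlo (McMC), with the
missing routes imputed~\cite{DO}. Bejan, Gibson and Zachary~\cite{BGZ}
developed this approach for a single bond probability on a lattice. They
also asked which lattice makes the snapshot most informative, and found
numerically that removing sites can help. Their work leaves open whether
the likelihood can have several modes, how much information is lost with
the routes, and how much a design can gain.

These questions become more pressing when every edge has its own unknown
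rate. If infection times are observed, maximum likelihood is a convex
problem~\cite{ML,NS}, and under a correlation decay condition a sparse
graph on $n$ sites can be recovered from $O(\log n)$ infections per
site~\cite{NS}. Much less is known without times. Narasimhan, Parkes and
Singer~\cite{NPS} showed that polynomially many snapshots suffice to
learn the infection probabilities, but obtained a polynomial-time
algorithm only when times are available. Amin, Heidari and
Kearns~\cite{AHK} reconstructed trees. Hoffmann and Caramanis~\cite{HC}
reconstructed graphs of bounded degree when the source of each outbreak
is uniformly random, and used noisy times to estimate the rates.

Our aim is to show that, for symmetric contacts, the times can be
dispensed with. The central result is that the snapshot likelihood is
log-concave in the vector of rates. We derive it by a short limiting
argument from a theorem of Br\"and\'en and Huh~\cite{BH} on matroids; a
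closely related theorem is due to Anari, Liu, Oveis Gharan and
Vinzant~\cite{ALOV}. To our knowledge this consequence has not been
noticed before. It yields both algorithms and lower bounds on
information. The bounds arise because, once every part of the
log-likelihood is known to be concave, its intractable parts may be
discarded when the curvature is estimated from below.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:est} states
the results on estimation, and Section~\ref{sec:design} those on design.
The algorithms are described in Section~\ref{sec:alg}, and the proofs
are collected in the Appendix.

\section{Interaction model and percolation}\label{sec:model}

\subsection{Model description}

Let $G=(V,E)$ be a finite simple graph with $n$ sites and $m\ge1$ edges.
A nonempty set $S$ of sites is infected initially. An infected site
remains infectious for one unit of time, during which it transmits along
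each incident edge $e$ at rate $x_e\ge0$. The rate is the same in both
directions. Declare the edges \emph{open} independently, with
probabilities
\[
p_e=1-e^{-x_e}.
\]
The set $\C$ of sites ever infected is then distributed as the set of
sites joined to $S$ by open paths~\cite{KZ}. Since rates may vanish, an
unknown network is modelled by taking $G$ to be complete. In the
\emph{homogeneous} model $p_e=p$ for every edge, and we write $q=1-p$.

\subsection{Incomplete observations}

A \emph{snapshot} is the pair $(S,\C)$; this is scenario $\mathcal S1$
of~\cite{BGZ}. A \emph{complete observation} also records the state of
every edge that touches $\C$.

For a multigraph $\Gamma$, let $R(\Gamma;x)$ be the probability that its
open edges connect all its vertices. For $A\supseteq S$, let $G[A]/S$ be
the subgraph induced by $A$, with $S$ merged into one vertex and loops
deleted. Let $\partial A$ be the set of edges with exactly one end in
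$A$, and put $w_A=|\partial A|$. The likelihood of a snapshot is
\begin{equation}\label{eq:lik}
\Lk_{S,A}(x)=\Pp_x(\C=A)
=R(G[A]/S;x)\,\exp\Big(-\sum_{e\in\partial A}x_e\Big).
\end{equation}
We consider only possible snapshots, those for which $G[A]/S$ is
connected. For $N$ snapshots $(S_i,A_i)$ we write
$\ell(x)=\sum_{i}\log\Lk_{S_i,A_i}(x)$. In statistical statements the
snapshots are independent and identically distributed. The law of $S$ is
arbitrary and need not be known, but $S$ is independent of the edge
states and its law does not involve $x$.

\section{Parameter estimation}\label{sec:est}

\subsection{Shape of the likelihood}

\begin{theorem}\label{thm:concave}
For every graph and every snapshot, $\Lk_{S,A}$ is log-concave on
$[0,\infty)^E$. In the homogeneous model it is also log-concave in $p$,
and
\begin{equation}\label{eq:curv}
-\frac{d^2}{dp^2}\log\Lk_{S,A}\ge\frac{w_A}{q^2}.
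\end{equation}
\end{theorem}

The theorem follows from (\ref{eq:lik}) and the next lemma.

\begin{lemma}\label{lem:R}
For every finite connected multigraph $\Gamma$, the function
$x\mapsto R(\Gamma;x)$ is log-concave on the nonnegative orthant. In the
homogeneous model $R$ is log-concave in $p$.
\end{lemma}

Thus every local maximum of $\ell$ at which $\ell$ is finite is a global
one, and a log-concave prior gives a log-concave posterior. This remains
true whenever the rates depend linearly on the parameters, as they do in
anisotropic lattice models and in household models with community
contacts. For the model of~\cite{BGZ}, with any log-concave prior,
(\ref{eq:curv}) and the Brascamp--Lieb inequality~\cite{BL} give a bound
that can be read off the data:
\begin{equation}\label{eq:var}
\operatorname{Var}(p\,|\,\C)\le 1/w_{\C}.
\end{equation}

\subsection{Arbitrary networks}

Write
\[
h^2(x,y)=1-\E\sum_A\sqrt{\Lk_{S,A}(x)\Lk_{S,A}(y)}
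\]
for the squared Hellinger distance between the laws of a snapshot under
$x$ and $y$, the expectation being over $S$. The total variation
distance between these laws is at most $\sqrt2\,h(x,y)$.

\begin{theorem}\label{thm:fit}
Given any graph, any $N$ snapshots and $\varepsilon\in(0,1]$, the
randomised algorithm of Section~\ref{sec:alg1} returns rates $\hat x$
with
\[
\E\,\ell(\hat x)\ge\sup_y\ell(y)-\varepsilon .
\]
Its expected number of arithmetic operations is polynomial in $n$, $N$
and $1/\varepsilon$. If the snapshots are generated by any rates
$x\in[0,\infty)^E$, and $\varepsilon=1$, then
\[
\E\,h^2(x,\hat x)\le \frac{Cm\log(2Nm)}{N},
\]
where $C$ is an absolute constant.
\end{theorem}

No assumption is made here about degrees, the size of the rates, or the
distance from criticality. Symmetry, on the other hand, is essential. In
the \emph{asymmetric} model the sites are joined by directed arcs, each
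with its own rate, and $\C$ is the set reachable from $S$ along open
arcs.

\begin{theorem}\label{thm:hard}
In the asymmetric model it is NP-hard to find rates $\hat x$ with
$\ell(\hat x)\ge\sup\ell-1$. This holds even if every outbreak starts
from one site and infects at most three.
\end{theorem}

Constant infectious periods are also needed for
Theorem~\ref{thm:concave}. With a nonconstant period $\tau$, the
probability $\E e^{-x\tau}$ that a site fails to infect its only
neighbour is strictly log-convex in $x$.

\subsection{Networks of bounded degree}\label{sec:bounded}

In this subsection all degrees are at most $\Delta$, where $\Delta\ge2$,
and all rates lie in an interval $[a,b]\subset(0,\infty)$. Each outbreak
starts from a single site $o$, which may be fixed or random. The
positive constants $c$ and $C$ depend only on $a$, $b$ and $\Delta$.

Let $r_e$ be the probability that the edge $e$ touches $\C$. Let $J(x)$
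and $J^{\rm full}(x)$ be the Fisher information matrices of a snapshot
and of a complete observation. The event that $e$ touches $\C$ is
independent of the state of $e$, so $J^{\rm full}$ is diagonal with
entries $r_e(1-p_e)/p_e$.

\begin{theorem}\label{thm:info}
In the positive semidefinite order,
\[
c\,J^{\rm full}(x)\preceq J(x)\preceq J^{\rm full}(x).
\]
Moreover, for every $N\ge1$, any maximiser $\hat x$ of $\ell$ on
$[a,b]^E$ satisfies
\[
\frac1m\,\E\sum_{e\in E}r_e(\hat x_e-x_e)^2\le\frac CN .
\]
\end{theorem}

Losing the routes therefore costs only a constant factor, for every
linear combination of the rates and for networks of any size. The proof
combines Lemma~\ref{lem:R} with a local estimate. Recall that the
\emph{blocks} of a graph are its bridges and its maximal 2-connected
subgraphs. Call an edge \emph{exposed} if it lies in a block of $G[\C]$
which is a single edge or a triangle.

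\begin{lemma}\label{lem:exposed}
Each edge $e$ is exposed with probability at least $c\,r_e$.
\end{lemma}

The graph itself need not be known in advance.

\begin{theorem}\label{thm:graph}
Suppose that $G$ is unknown and that every site is infected with
probability at least $r$. Given $a$, $b$, $\Delta$, $r$ and
\[
N\ge Cr^{-1}\log(n/\delta)
\]
snapshots, the algorithm of Section~\ref{sec:alg2} returns $G$ with
probability at least $1-\delta$. It uses $O(Nn^{4\Delta+3})$ operations.
\end{theorem}

For a uniformly random source one may take $r=1/n$, which is the setting
of~\cite{HC}. When outbreaks are widespread, $r$ is of order one, and
$O(\log n)$ snapshots suffice even if they all start from the same site.
This order is then necessary: a snapshot contains $O(n)$ bits, whereas
specifying a labelling of a lattice box takes order $n\log n$ bits.

\section{Bayesian optimal designs}\label{sec:design}

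\subsection{Expected utility}

We return to the homogeneous model. A \emph{plot} is a finite connected
graph $\Pi$ with a fixed initially infected site $o$. As in the
progressive design example of~\cite{BGZ}, the prior $\pi$ for $p$ is
uniform and the plot is valued by the expected Kullback--Leibler
divergence
\[
U(\Pi)=\E\,D_{\rm KL}\{\pi(p\,|\,\C)\parallel\pi(p)\}.
\]

\begin{theorem}\label{thm:utility}
There is an absolute constant $C$ such that every plot of maximum degree
at most $\Delta$ satisfies
\[
\Big|U(\Pi)-\tfrac12\,\E\log|\C|\Big|\le C\Delta ,
\]
where the expectation is over both $p$ and the outbreak.
\end{theorem}

Up to a bounded error, then, a design is worth half the mean logarithm
of its outbreak size. This quantity can only decrease when sites or
edges are removed. Hence no sparsification of a plot in $\mathbb Z^d$
increases $U$ by more than $O(d)$, however large the plot.

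\subsection{Sparsified plots}

The benefit of sparsification is seen more precisely in the Fisher
information $\I_\Pi(p)$ of a snapshot. Let $\Lambda_L$ be the complete
plot on $[-4L,4L]^d\cap\mathbb Z^d$, $d\ge2$, with $o$ at the origin.

\begin{theorem}\label{thm:sparse}
For every plot $\Pi\subseteq\Lambda_L$ and every $p\in(0,1)$,
\[
\I_\Pi(p)\le p^{-1}q^{1-2d}\,\I_{\Lambda_L}(p).
\]
Conversely, there are $c_d,q_d>0$ and plots $\Pi_L$, obtained from
$\Lambda_L$ by removing a periodic set of sites, such that for $q<q_d$
\[
\liminf_{L\to\infty}\frac{\I_{\Pi_L}(p)}{\I_{\Lambda_L}(p)}
\ge c_d\,q^{1-2d}.
\]
\end{theorem}

This proves the `less-is-more' effect of~\cite{BGZ} for Fisher
information, and gives its exact order as $p\to1$. It rests on the
following bounds, in which $t_\C$ denotes the number of edges that touch
$\C$.

\begin{lemma}\label{lem:sandwich}
For every plot of maximum degree at most $\Delta$,
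\[
q^{\Delta-2}\,\E_pt_\C\le\frac{\E_pw_\C}{q^2}\le\I_\Pi(p)
\le\min\Big\{\frac{\E_pt_\C}{pq},\;
\frac1p\sum_\Xi|\Xi|^2q^{|\Xi|-2}\Big\},
\]
where $\Xi$ ranges over the minimal edge cutsets of $\Pi$.
\end{lemma}

\section{Practical implementation}\label{sec:alg}

\subsection{Fitting the rates}\label{sec:alg1}

Guo and Jerrum~\cite{GJ}, analysing the cluster-popping algorithm of
Gorodezky and Pak~\cite{GP}, proved the following. Bond percolation on a
connected graph, conditioned to connect all the vertices, can be sampled
exactly in expected time polynomial in the size of the graph and in
$1/\min_ep_e$. Parallel edges are handled by merging them and then
sampling their states given the state of the merged edge. We use this
sampler to impute the routes within a stochastic gradient
scheme~\cite{NJLS}.

Put $\xi=1/\lceil4Nm/\varepsilon\rceil$, $B=\lceil\log(2/\xi)\rceil$ and
$T=4B^2\xi^{-4}$. Start from any $y^1\in[\xi,B]^E$, and for
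$t=1,\dots,T$ do the following.
\begin{enumerate}
\item[(i)] For each $i$, sample percolation $\omega^i$ with rates $y^t$
on $G[A_i]/S_i$, conditioned to be connected.
\item[(ii)] Set $g^i_e=\omega^i_e/(1-e^{-y^t_e})-1$ on the edges of
$G[A_i]/S_i$, set $g^i_e=-1$ on $\partial A_i$, and set $g^i_e=0$
elsewhere.
\item[(iii)] Obtain $y^{t+1}$ by clipping each coordinate of
$y^t+\frac{\xi^3}{4N}\sum_ig^i$ to $[\xi,B]$.
\end{enumerate}
The output $\hat x$ is the average of $y^1,\dots,y^T$, with each
coordinate rounded down to a multiple of $\xi^2$.

\subsection{Recovering the graph}\label{sec:alg2}

Each pair $K=\{u,v\}$ is tested separately. We look for snapshots in
which the infection can enter $K$ from only one site $z$. In such
snapshots the states of $u$ and $v$ are correlated exactly when $uv$ is
an edge. The search over conditioning sets is modelled on that of
Bresler, Mossel and Sly~\cite{BMS} for Markov random fields, although
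$\C$ is not in general a Markov field on $G$.

Write $\hat\Pp$ for empirical frequency. For $z\notin K$ and $D$
disjoint from $K\cup\{z\}$, define the event
\[
\mathcal E(D,z)=\{o\notin K,\ z\in\C,\ \C\cap D=\emptyset\}.
\]
The test uses the constants
\begin{equation}\label{eq:kappa}
\kappa=\min(1-e^{-a},e^{-b})^{4\Delta^2},\qquad
\rho=\frac{\kappa r}{8\Delta},\qquad
\gamma=\tfrac1{16}(1-e^{-a})^3e^{-(2\Delta+4)b}.
\end{equation}
If $\hat\Pp(o\in K)\ge r/4$, declare $uv$ an edge exactly when some
snapshot has $\C=K$. Otherwise declare $uv$ an edge exactly when there
are $z$ and $D$, with $|D|\le2\Delta$, such that:
\begin{enumerate}
\item[(a)] $\hat\Pp(\mathcal E(D,z))\ge\rho$;
\item[(b)] no snapshot with $o\notin K$ meets $K$ and avoids
$D\cup\{z\}$;
\item[(c)] whenever $|D'|\le2\Delta$ and
$\hat\Pp(\mathcal E(D\cup D',z))\ge\kappa\rho/4$, the indicators of
$u\in\C$ and $v\in\C$ have empirical covariance at least $\gamma/2$
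given $\mathcal E(D\cup D',z)$.
\end{enumerate}

\section{Concluding comments}

For symmetric contacts, a final snapshot shares the main properties that
make timed data tractable. Its log-likelihood is concave and can be
maximised in polynomial time, and on networks of bounded degree it
carries information of the same order as a complete observation.

We have not optimised the running times, and the constants in
Section~\ref{sec:bounded} deteriorate quickly with $\Delta$.
Theorem~\ref{thm:utility} does not identify the bounded term that
separates competing plots, so comparisons such as those of~\cite{BGZ}
still require simulation. Our results also do not cover scenario
$\mathcal S2$ of that paper, in which only $|\C|$ is observed and the
likelihood is a sum of log-concave functions.

\appendix
\section{Proofs}

\subsection{Log-concavity}

\begin{proof}[Proof of Lemma~\ref{lem:R}]
We use the following result~\cite[Theorems 2.30 and 4.10]{BH}. For a
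matroid with ground set $E$ and rank function $\operatorname{rk}$, and
for $0<s\le1$, the polynomial
\[
\sum_{F\subseteq E}s^{-\operatorname{rk}F}\,z_0^{|E|-|F|}\prod_{e\in F}z_e
\]
is log-concave on the positive orthant. Apply this to the cycle matroid
of $\Gamma$, multiply by $s^{\operatorname{rk}E}$, and let $s\to0$.
Pointwise limits preserve log-concavity, so
\[
Z_\Gamma(z_0,z)=\sum_{F}z_0^{|E|-|F|}\prod_{e\in F}z_e
\]
is log-concave, where $F$ now ranges over the edge sets that connect all
the vertices of $\Gamma$. In the homogeneous model
$R=Z_\Gamma(1-p,p,\dots,p)$, which proves the second assertion.

For the first, replace each edge $e$ by $k$ parallel copies. Evaluate
the polynomial of the new multigraph at $z_0=1$, with the value $x_e/k$
on every copy of $e$. This linear substitution shows that
\[
\sum_F\prod_{e\in F}\big[(1+x_e/k)^k-1\big]
\]
is log-concave in $x$. As $k\to\infty$ it converges to
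\[
\sum_F\prod_{e\in F}(e^{x_e}-1)=R(\Gamma;x)\exp\Big(\sum_ex_e\Big).
\]
The exponential factor has a linear logarithm, so $R$ is log-concave on
the open orthant. By continuity it is log-concave on the closed one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
By (\ref{eq:lik}), $\log\Lk_{S,A}$ differs from $\log R$ by a linear
function of $x$. In the homogeneous model the difference is $w_A\log q$.
Both assertions now follow from Lemma~\ref{lem:R}.
\end{proof}

\subsection{Arbitrary networks}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
Clipping a rate to $[\xi,B]$ multiplies the probability of each state of
that edge by at least $e^{-\xi}$, because
$1-e^{-B}\ge1-\xi/2\ge e^{-\xi}$. Hence a maximiser $y^*$ of $\ell$ on
$[\xi,B]^E$ satisfies $\ell(y^*)\ge\sup\ell-Nm\xi$.

Let $g=\sum_ig^i$ at step $t$. Differentiating (\ref{eq:lik}) gives
$\E[g\,|\,y^t]=\nabla\ell(y^t)$. Each coordinate of $g$ is at most
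$2N/\xi$ in absolute value. Put $\eta=\xi^3/(4N)$. Clipping does not
increase the distance to $y^*$, and $\ell$ is concave, so
\[
\E\|y^{t+1}-y^*\|^2\le\E\|y^t-y^*\|^2
-2\eta\,\E[\ell(y^*)-\ell(y^t)]+4\eta^2N^2m\xi^{-2}.
\]
Sum over $t$ and use concavity again. The average $\bar y$ of the
iterates satisfies
\[
\E[\ell(y^*)-\ell(\bar y)]\le\frac{mB^2}{2\eta T}
+\frac{2\eta N^2m}{\xi^2}=Nm\xi .
\]
Rounding keeps $\bar y$ in the box and changes $\ell$ by at most
$m\xi^2\cdot2N/\xi$. The total loss is at most $4Nm\xi\le\varepsilon$.
The algorithm makes $NT$ calls to the sampler, each with
$\min_ep_e\ge\xi/2$, so its expected cost is polynomial.

For the last assertion we use the argument of Barron and
Cover~\cite{BC}. The output lies in a fixed grid $\mathcal X$ of at most
$(B/\xi^2)^m$ points. For each $y\in\mathcal X$,
\[
\E\exp\{\tfrac12(\ell(y)-\ell(x))\}=(1-h^2(x,y))^N\le e^{-Nh^2(x,y)}.
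\]
Summing over $y$ gives
\[
\E\exp\{\tfrac12(\ell(\hat x)-\ell(x))+Nh^2(x,\hat x)\}\le|\mathcal X|.
\]
By Jensen's inequality,
$N\,\E h^2(x,\hat x)\le\log|\mathcal X|+\varepsilon/2$. For
$\varepsilon=1$ this is at most $Cm\log(2Nm)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from maximum cut in cubic graphs, which is NP-hard~\cite{Y}.
The reduction passes through a variant of the minimum entropy
orientation problem of~\cite{CFJ}.

Let $\Gamma$ be a cubic graph on $n$ vertices, with $n$ large. Let $s^*$
be the largest total number of sources and sinks in an orientation of
$\Gamma$. Equivalently, $s^*$ is the largest order of an induced
bipartite subgraph. Then $n-s^*$ is the least number of edges left uncut
by a bipartition. Indeed, one may delete an end of each uncut edge.
Conversely, deleted vertices can be restored one at a time, each on a
side where it has at most one neighbour so far. It therefore suffices to
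compute $s^*$.

Take both arcs along each edge of $\Gamma$, and an arc from a new site
$o$ to every vertex. Put $k=n^2$ and $M=n^9$. The data are:
\begin{enumerate}
\item[(i)] $M^2$ copies of $(\{o\},\{o\})$;
\item[(ii)] for each vertex $u$, $M$ copies of $(\{u\},\{u\})$ and $k$
copies of $(\{o\},\{o,u\})$;
\item[(iii)] for each edge $uv$, one copy of $(\{o\},\{o,u,v\})$.
\end{enumerate}
Write $\alpha_u=M^2x_{ou}$, $\beta_{uv}=Mx_{uv}$ and
$c_0=(2kn+9n/2)\log M$, and define
\[
\Phi(\alpha,\beta)=\sum_{uv\in E(\Gamma)}
\big[\log(\alpha_u\beta_{uv}+\alpha_v\beta_{vu})-\beta_{uv}-\beta_{vu}\big]
+\sum_u(k\log\alpha_u-\alpha_u).
\]

Maximising the term of the edge $uv$ over $\beta$ gives
$\log\max(\alpha_u,\alpha_v)-1$. Choosing which end supplies the maximum
amounts to orienting the edge. If the resulting out-degrees are $d_u$,
the best choice is $\alpha_u=k+d_u$, with $\beta$ the indicator of the
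orientation. Hence
\[
\max\Phi=\max_{\text{orientations}}\sum_u(k+d_u)\log(k+d_u)-(k+3)n .
\]
An orientation with $s$ sources and sinks has $\sum_u(d_u-3/2)=0$ and
$\sum_u(d_u-3/2)^2=n/4+2s$. Taylor expansion about $k+3/2$ therefore
gives
\[
\max\Phi=c_1+\frac{s^*}{k+3/2}+O(n/k^2),
\]
where $c_1$ is an explicit function of $n$.

We now compare $\ell$ with $\Phi$. The probability of $(\{o\},\{o,u\})$
is at most $x_{ou}$, and that of $(\{o\},\{o,u,v\})$ is at most
$x_{ou}x_{uv}+x_{ov}x_{vu}+x_{ou}x_{ov}$. Form $\beta'$ by adding
$\alpha_v/M$ to $\beta_{uv}$ for one direction of each edge. Then
\[
\ell+c_0\le\Phi(\alpha,\beta')+\frac3M\sum_u\alpha_u
\le\max\Phi+O(kn/M),
\]
where the second step rescales $\alpha$ by $1-3/M$. At the maximiser of
$\Phi$ described above we have $\alpha_u\le k+3$ and
$\beta_{uv}\in\{0,1\}$. There the inequality $1-e^{-x}\ge xe^{-x}$ gives
$\ell+c_0\ge\max\Phi-O(k^2n^2/M)$. Thus
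\[
\sup\ell=c_1-c_0+\frac{s^*}{n^2+3/2}+O(n^{-3}).
\]
Repeat the whole data set $n^3$ times. Rates within $1$ of the new
optimum are within $n^{-3}$ of the old one. Each snapshot has at most
three sites, so $\ell$ can be evaluated at these rates in polynomial
time, and its value determines $s^*$.
\end{proof}

\subsection{Networks of bounded degree}

By (\ref{eq:kappa}), any prescribed states of at most $4\Delta^2$ edges
have probability at least $\kappa$.

\begin{proof}[Proof of Lemma~\ref{lem:exposed}]
Let $e=uv$, and let $W$ consist of $u$, $v$ and their neighbours, so
that $|W|\le2\Delta$. For $z\in W$, let $F_z$ be the event that an open
path from $o$ to $z$ has no other site in $W$. If $e$ touches $\C$, then
some $F_z$ occurs. Hence $\Pp(F_z)\ge r_e/(2\Delta)$ for some $z$.

The event $F_z$ is independent of the edges meeting $W\setminus\{z\}$.
Require these edges to be open if both ends lie in $\{u,v,z\}$, and
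closed otherwise. Together with $F_z$, this gives $\C\cap W=\{u,v,z\}$.
The block of $e$ then lies within $\{u,v,z\}$. So $e$ is exposed with
probability at least $\kappa r_e/(2\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
The function $R(G[A];\cdot)$ is the product of the corresponding
functions of the blocks of $G[A]$. By Lemma~\ref{lem:R}, each block
contributes a positive semidefinite matrix to $-\nabla^2\log\Lk$.

A single edge contributes $e^{x}/(e^x-1)^2>0$. For a triangle, let
$\sigma_j$ be the elementary symmetric polynomials in the three numbers
$e^{x_i}-1$, and put
\[
f=e^{x_1+x_2+x_3}R=e^{x_1+x_2+x_3}-e^{x_1}-e^{x_2}-e^{x_3}+2
=\sigma_2+\sigma_3 .
\]
Direct differentiation gives
\[
\det(-\nabla^2\log f)=2e^{x_1+x_2+x_3}(\sigma_2+2\sigma_3)f^{-4}>0 ,
\]
so the contribution of a triangle is positive definite. Discard all
other blocks. By compactness of $[a,b]$ and $[a,b]^3$,
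\begin{equation}\label{eq:strong}
-\nabla^2\log\Lk_{\{o\},\C}(y)\succeq
c\,\operatorname{diag}\big(\mathbf 1\{e\text{ is exposed}\}\big)
\qquad\text{for all }y\in[a,b]^E .
\end{equation}
Taking expectations at $y=x$ and using Lemma~\ref{lem:exposed} gives
$J\succeq cJ^{\rm full}$. The upper bound holds because a snapshot is a
function of the complete observation.

Next put $v=\hat x-x$ and $s=\nabla\ell(x)$. Let $N_e$ be the number of
snapshots in which $e$ is exposed, and let $\nu_e=\E N_e\ge cNr_e$.
Edges with $r_e=0$ have $s_e=0$ almost surely and are omitted. Since
$\ell(\hat x)\ge\ell(x)$, (\ref{eq:strong}) gives
$\sum_eN_ev_e^2\le C\sum_es_ev_e$. Set
\[
Q=\sum_e\nu_ev_e^2,\qquad X=\sum_e\frac{s_e^2}{\nu_e},\qquad
Y=\sum_e\nu_e\mathbf 1\{N_e<\nu_e/2\}.
\]
Then
\[
Q\le2\sum_eN_ev_e^2+b^2Y\le C\sqrt{XQ}+b^2Y,
\]
and so $Q\le C(X+Y)$. We have $\E s_e^2=NJ_{ee}\le CNr_e\le C\nu_e$,
whence $\E X\le Cm$. Each $N_e$ is binomial, so Chebyshev's inequality
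gives $\E Y\le4m$. Thus $\E Q\le Cm$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Fix $K=\{u,v\}$, and let $W$ now be the set of sites outside $K$ with a
neighbour in $K$. Again $|W|\le2\Delta$.

\emph{Step 1: the conditional covariance.} Suppose that
$D\supseteq W\setminus\{z\}$, and condition on $\mathcal E(D,z)$. If
$z\notin W$, then $\C$ misses $K$ and the covariance is zero. If
$z\in W$, then $I=\C\cap K$ is adjacent to the rest of $\C$ only at $z$.
By (\ref{eq:lik}) and factorisation at $z$, the law of $I$ given $o$ and
$\C\setminus K$ is proportional to
\[
\lambda_I=R(G[I\cup\{z\}];x)\,
\exp\big\{x(I,\{z\})-x\big(I,V\setminus(I\cup\{z\})\big)\big\}.
\]
Here $x(\cdot,\cdot)$ is the total rate between two sets, and $R=0$ for
a disconnected graph. These weights do not depend on $o$ or on
$\C\setminus K$, and $\lambda_\emptyset=1$. The covariance is therefore
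\[
\frac{\lambda_K-\lambda_u\lambda_v}{(1+\lambda_u+\lambda_v+\lambda_K)^2}.
\]
If $uv\notin E$, then $\lambda_K=\lambda_u\lambda_v$ and the covariance
vanishes. If $uv\in E$, then $\lambda_K\ge e^{2a}\lambda_u\lambda_v$ and
$\lambda_K\ge(1-e^{-a})^2e^{-2\Delta b}$, while every $\lambda_I$ is at
most $e^{2b}$. The covariance is then at least $\gamma$.

\emph{Step 2: sampling error.} The algorithm uses the frequencies of
$O(n^{4\Delta+3})$ events. Let $\eta>0$ be a small constant depending on
$a$, $b$ and $\Delta$. By Chernoff's bound, with probability at least
$1-\delta$ each of these events $F$ satisfies
\[
|\hat\Pp(F)-\Pp(F)|\le\eta(\Pp(F)+r),
\]
provided that the constant $C$ in the theorem is large enough. Assume
this from now on. Every threshold on a frequency is a constant multiple
of $r$. For small $\eta$, each covariance examined in (c) is therefore
estimated with error less than $\gamma/2$.

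If $\hat\Pp(o\in K)\ge r/4$, then $\Pp(o\in K)\ge r/8$. The event $\C=K$
has probability at least $\kappa r/8$ when $uv\in E$, and is impossible
otherwise, so the decision is correct. In the remaining case
$\Pp(o\in K)\le r/2$, and hence
$\Pp(o\notin K,\ \C\cap K\ne\emptyset)\ge r/2$.

\emph{Step 3: edges are accepted.} Let $uv\in E$. For some $z\in W$,
with $D=W\setminus\{z\}$, there is an open path from $o$ to $z$ avoiding
$K\cup D$ with probability at least $r/(4\Delta)$. Closing the edges at
$D$, which are independent of this event, shows that
$\Pp(\mathcal E(D,z))\ge2\rho$. So (a) holds. Condition (b) holds
because $D\cup\{z\}=W$, and (c) holds by Steps 1 and 2.

\emph{Step 4: other pairs are rejected.} Let $uv\notin E$, and suppose
that $(D,z)$ satisfies (a) and (b). Put $D'=W\setminus\{z\}$. Let $F_1$
be the event that an open path from $o$ to $z$ avoids $D\cup D'\cup K$.
Let $F_2$ be the event that an open path from $o$ to $D'$ avoids
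$D\cup\{z\}\cup K$. A path can enter $K$ only from $W$. Following a
simple open path from $o$ to $z$ until it first meets $D'\cup\{z\}$
therefore shows that $\mathcal E(D,z)\subseteq F_1\cup F_2$. By (a),
\[
\Pp(F_1)+\Pp(F_2)\ge3\rho/4 .
\]

On $F_2$, close the edges at $D\cup\{z\}$ and open all other edges at
$K$. These edges are independent of $F_2$, and the result is a snapshot
of the kind excluded by (b). Such snapshots have probability at most
$2\eta r$, so $\Pp(F_2)\le2\eta r/\kappa\le\rho/4$. Hence
$\Pp(F_1)\ge\rho/2$.

On $F_1$, close the edges at $D\cup D'$. This gives
$\Pp(\mathcal E(D\cup D',z))\ge\kappa\rho/2$, so the set $D'$ is
examined in (c). Its true covariance is zero by Step 1, and (c) fails.
\end{proof}

\subsection{Designs}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
The utility is the mutual information between $p$ and $\C$, so it is at
most that of the complete observation. If $k$ of the $t=t_\C$ observed
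edges are open, the complete-data posterior has density
$(t+1)\binom tkp^kq^{t-k}$. A binomial point probability is at most
$C((t+1)pq)^{-1/2}$, and $\log(pq)$ is integrable. Hence
\[
U(\Pi)\le\tfrac12\E\log(t_\C+1)+C
\le\tfrac12\E\log|\C|+\tfrac12\log(\Delta+1)+C .
\]

For the lower bound, note that $U$ is minus the expected entropy of the
posterior. By (\ref{eq:var}) the posterior variance is at most
$2/(1+w_\C)$. The normal law maximises entropy for a given variance, so
\[
U(\Pi)\ge\tfrac12\E\log(1+w_\C)-C .
\]

It remains to compare $w_\C$ with $|\C|$. Fix $p$, and put
$\zeta=q^\Delta/(\Delta+1)$ and $\epsilon=(\zeta/6)^2$. A connected set
$A$ of $j\ge2$ sites contains at least $j/(\Delta+1)$ pairwise
nonadjacent sites. Each of these needs an open edge, so
$\Pp_p(\C=A)\le e^{-\zeta j}$.

We count the sets by the usual device for lattice animals~\cite{G}. If
$A\ni o$ is connected, $|A|=j$ and $w_A\le\epsilon j$, then
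\[
\Pp_{1-\epsilon}(\C=A)\ge(1-\epsilon)^j\epsilon^{\epsilon j}
\ge e^{-3j\sqrt\epsilon}=e^{-\zeta j/2}.
\]
There are thus at most $e^{\zeta j/2}$ such sets, and
\[
\E_p\frac{|\C|}{1+w_\C}\le1+\frac1\epsilon+\sum_{j\ge2}je^{-\zeta j/2}
\le C\zeta^{-2}.
\]
Apply Jensen's inequality and integrate over $p$. This gives
$\E\log|\C|-\E\log(1+w_\C)\le C\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
If an edge $uv$ touches $\C$, then one of its ends is reached by an open
path avoiding the other. If $u$ is reached in this way, closing all
edges at $v$ gives $u\in\C$ and $v\notin\C$. Adding the two cases shows
that $\Pp_p(uv\in\partial\C)\ge q^\Delta r_{uv}$, which gives the first
inequality. The second is the expectation of (\ref{eq:curv}). The bound
$\E_pt_\C/(pq)$ is the information in the complete observation.

For the last bound, let $b_j$ be the number of minimal cutsets with $j$
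edges in the open cluster, regarded as a graph. Put $R=R(\Pi[A];p)$.
Russo's formula, applied once and twice, gives
\[
\frac{pR'}{R}=\E_p[b_1\,|\,\C=A],\qquad
\frac{p^2R''}{R}=\E_p[b_1(b_1-1)-2b_2\,|\,\C=A].
\]
To check the second identity, consider a connected configuration in which
two given edges are open. The second difference of the connectivity
indicator in these edges is $1$ if both are bridges, $-1$ if they form a
minimal cutset, and $0$ otherwise. It follows that
\[
-p^2(\log R)''\le\E_p[b_1+2b_2\,|\,\C=A].
\]
The score has mean zero, so $\E_pw_\C/q=\E_pb_1/p$. Therefore
\[
\I_\Pi(p)\le\frac{\E_pb_1}{p^2q}+\frac{2\,\E_pb_2}{p^2}.
\]

A minimal cutset of the open cluster splits it into two connected parts.
Attach the other open clusters, one at a time, to an adjacent part. This
extends the cutset to a minimal cutset $\Xi$ of $\Pi$ whose other edges
are closed. Hence
$\E_pb_j\le\sum_\Xi\binom{|\Xi|}{j}p^jq^{|\Xi|-j}$, and substitution
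completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
The mean of $t_\C$ increases with the plot, so the first assertion
follows from Lemma~\ref{lem:sandwich} with $\Delta=2d$. In the rest of
the proof constants depend only on $d$.

Call two edges of a box adjacent if they lie on a common unit square.
Every minimal cutset is connected in this sense~\cite{T}. Indeed, each
of its components meets every square in an even number of edges. The
squares generate all cycles, so the component is itself a cutset.
Consequently at most $C^k$ minimal cutsets of size $k$ contain a given
edge.

The ends of an edge at distance at least three from the boundary are
joined by $2d$ edge-disjoint paths, so a minimal cutset containing it
has at least $2d$ edges. For small $q$, Lemma~\ref{lem:sandwich} now
gives
\begin{equation}\label{eq:dense}
\I_{\Lambda_L}(p)\le Cq^{2d-2}L^d+Cq^{-1}L^{d-1}.
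\end{equation}

Let $\Pi_L$ be induced by the sites of $\Lambda_L$ with at most one
coordinate not divisible by $4$, together with its sites in
$(2,1,0,\dots,0)+4\mathbb Z^d$. Sites of the first kind form a copy of
the box $[-L,L]^d$ with each edge subdivided into four. Sites of the
second kind are leaves, and there are at least $L^d$ of them.

Regard a subdivided edge as open when all four of its parts are open; it
is then closed with probability at most $4q$. By the edge-isoperimetric
inequality for boxes~\cite{BoL}, the smaller side of a minimal cutset of
size $k$ has at most $Ck^2$ sites. That side is connected, so a minimal
cutset separating $0$ from $y$ has an edge within distance $Ck^2$ of one
of them. There are thus at most $C^k$ such cutsets. For small $q$, a
union bound shows that each site $4y$ is infected with probability at
least $1/2$.

By Harris's inequality, the edge of each leaf lies in $\partial\C$ with
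probability at least $p^2q/2$. Lemma~\ref{lem:sandwich} gives
$\I_{\Pi_L}(p)\ge cL^d/q$. Dividing by (\ref{eq:dense}) and letting
$L\to\infty$ proves the theorem.
\end{proof}

\end{document}
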